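# LOWER BOUNDS FOR THE RATE OF MOSCO STABILITY OF BREGMAN PROJECTIONS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_n$ be finite dimensional closed convex sets in a reflexive Banach space whose Mosco limit has interior points. We study how fast the Bregman projections of such a point $x$ onto $K_n$ can converge to $x$. We prove that no Legendre function does better than the best linear projection. For generic $x$, the ratio between the error and $\operatorname{dist}(x,K_n)$ is, infinitely often, almost as large as the least norm of $I-P$, where $P$ is a linear projection onto $\operatorname{span}(K_n-K_n)$. Hence, in a separable reflexive space without a finite dimensional decomposition, Céa's estimate fails for every Legendre function and every Galerkin scheme. We also prove that a separable reflexive space has a Legendre function with a rate common to all Galerkin schemes if and only if it is superreflexive. In $L^r[0,1]$, $1<r<\infty$, the best such rate is $\operatorname{dist}(x,K_n)^{\min\{r/2,\,2/r\}}$.

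*2020 Mathematics Subject Classification.* Primary 52A41, 46B20; Secondary 41A65, 46B28, 49K40.

*Key words and phrases.* Bregman projection, Céa's estimate, finite dimensional decomposition, Galerkin scheme, Legendre function, Mosco convergence, proximal mapping, superreflexive space.

## 1. Preliminaries

Throughout, $X$ is an infinite dimensional real reflexive Banach space, and $\|\cdot\|$ denotes the norm of both $X$ and $X^*$. Legendre functions $f:X\to(-\infty,+\infty]$ are understood as in [2, Definition 5.2]. Such a function is locally Lipschitz, strictly convex and Gâteaux differentiable on the nonempty set $U_f:=\operatorname{int}\operatorname{dom}f$, where $\nabla f$ is norm-to-weak continuous. The space $X$ has smooth and strictly convex equivalent norms $|\cdot|$ (see [11]). For each of them, $\frac1r|\cdot|^r$ is a Legendre function when $1<r<\infty$ (cf. [2, Lemma 6.2]).

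The *Bregman distance* of $f$ is
$$D^f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad y\in X,\ x\in U_f.$$
The following facts are standard (see [2, Section 7]).

**Proposition 1.1.** *Let $C$ be a closed convex set which meets $U_f$, and let $x\in U_f$. Then $D^f(\cdot,x)$ has a unique minimizer over $C$, denoted $\operatorname{proj}^f_C(x)$. It is the only point $y\in C\cap U_f$ such that*
$$\langle\nabla f(x)-\nabla f(y),w-y\rangle\le0,\qquad\forall w\in C.\tag{1.1}$$

This point is the *Bregman projection* of $x$ onto $C$. It is the value at $\nabla f(x)$ of the proximal mapping $\operatorname{Prox}^f_\varphi=(\partial\varphi+\nabla f)^{-1}$, where $\varphi$ is the indicator function of $C$. We put
$$e_f(x,C):=\|x-\operatorname{proj}^f_C(x)\|.$$

For closed convex sets $K_n$ and $K$, the Mosco convergence $\text{M-}\lim K_n=K$ means that:

(M1) weak cluster points of sequences $x_n\in K_n$ belong to $K$;

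(M2) $\operatorname{dist}(x,K_n)\to0$ for every $x\in K$.

A *Galerkin scheme* is an increasing sequence $\{Y_n\}$ of finite dimensional subspaces with dense union. In this case $\text{M-}\lim Y_n=X$, and $\operatorname{proj}^f_{Y_n}(x)$ is the Ritz–Galerkin approximation of the solution $x$ of the equation $\nabla f(x)=\xi$ (see [5]). In asymptotic statements we disregard the finitely many indices for which the projection is undefined. A property holds for *generic* $x$ in an open set if it holds on a dense $G_\delta$ subset of that set.

Butnariu and Resmerita [6, Theorem 2.1] established the stability of proximal mappings under Mosco convergence, extending results of [13] and [23]; see also [7]. Their theorem implies that, if $\text{M-}\lim K_n=K$ and $x\in K\cap U_f$, then $\operatorname{proj}^f_{K_n}(x)$ converges weakly to $x$. If $f$ is also totally convex, then $e_f(x,K_n)\to0$. No rate is provided. Our question is how far this can be improved by a suitable choice of $f$.

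Since $e_f(x,K_n)\ge\operatorname{dist}(x,K_n)$, the best one can hope for is
$$e_f(x,K_n)=O(\operatorname{dist}(x,K_n)).\tag{1.2}$$
We call (1.2) *Céa's estimate*. It holds when $f$ is half the square of an equivalent Hilbert norm (cf. [9]).

Outside Hilbert spaces, the usual norm estimates lose a power. Suppose that the norm has modulus of smoothness of power type $p$ and modulus of convexity of power type $q$. Then $f=\frac12\|\cdot\|^2$ satisfies
$$c_1\|y-x\|^q\le D^f(y,x)\le c_2\|y-x\|^p\tag{1.3}$$
on each bounded set, with $c_1,c_2>0$ (see [1], [26]). This gives an error of order $\operatorname{dist}(x,K_n)^{p/q}$. Such estimates are classical for finite element methods [10]. Optimality can be recovered by measuring errors with Bregman distances instead of the norm (see [5], [12]), or by replacing the Ritz method with residual minimization [21]. These results do not decide whether the loss is due to the particular functions $f$ in use.

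We show that it is not. For a finite dimensional subspace $Y$, let
$$\lambda(Y):=\min\{\|I-P\|:\ P\text{ is a bounded linear projection of }X\text{ onto }Y\}.$$
The minimum exists by compactness in the weak operator topology. This is the best constant in Céa's estimate for *linear* projection methods (cf. [25]). Theorem 2.1 shows that it is also the best constant for Bregman projections. Theorem 2.2 shows that, in separable spaces, the exponent $p/q$ cannot be improved for all Galerkin schemes at once when $\ell_p$ and $\ell_q$ are finitely representable in $X$. We know of no earlier lower bounds of this kind which apply to all Legendre functions. Both theorems are proved in Section 2, and their consequences are collected in Section 3.

## 2. Lower bounds for the error of Bregman projections

In the first theorem the Legendre function may even change with $n$. The theorem does not extend to arbitrary nonlinear retractions, since nearest point mappings satisfy Céa's estimate with constant one.

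**Theorem 2.1.** *Let $K_n$ be nonempty finite dimensional closed convex sets with $\text{M-}\lim K_n=K$, and let $Y_n=\operatorname{span}(K_n-K_n)$. Let $f_n$ be Legendre functions, and let $\Omega$ be a nonempty open set contained in $K$ and in every $U_{f_n}$. If $0\le c_n<\lambda(Y_n)$ for all $n$, then for generic $x\in\Omega$ we have*
$$e_{f_n}(x,K_n)>c_n\operatorname{dist}(x,K_n)\quad\text{for infinitely many }n.\tag{2.1}$$
*Moreover, the bound $\lambda(Y_n)$ is exact: for every finite dimensional subspace $Y$ there is a Legendre function $f:X\to\mathbb R$ such that*
$$e_f(x,Y)\le\lambda(Y)\operatorname{dist}(x,Y),\qquad\forall x\in X.\tag{2.2}$$

A *rate function* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$ for all $t$. The space $\ell_p$ is *finitely representable* in $X$ if $X$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_p^n$ for all $n$ and all $\varepsilon>0$. By Dvoretzky's theorem this always holds for $p=2$ (see [3]).

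**Theorem 2.2.** *Let $X$ be separable and let $\omega$ be a rate function. Suppose that one of the following conditions holds:*

(a) *$X$ is not superreflexive;*

(b) *for some $1\le p\le2\le q<\infty$, the spaces $\ell_p$ and $\ell_q$ are finitely representable in $X$, and $\liminf_{t\downarrow0}\omega(t)/t^{p/q}=0$.*

*Then for every Legendre function $f$ there is a Galerkin scheme $\{Y_n\}$ such that, for generic $x\in U_f$,*
$$e_f(x,Y_n)>n\,\omega(\operatorname{dist}(x,Y_n))\quad\text{for infinitely many }n.\tag{2.3}$$

The proofs rest on four lemmas. The first is elementary.

**Lemma 2.3.** *Let $F$ and $F_k$ be convex functions from a finite dimensional convex set $C$ to $(-\infty,+\infty]$, and let $y_0$ be the only minimizer of $F$. Suppose that $y_0$ has a compact neighborhood in $C$ on which these functions are finite and continuous and $F_k\to F$ uniformly. Then $F_k$ attains its minimum over $C$ for large $k$, and every sequence of such minimizers converges to $y_0$.*

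*Proof of Lemma 2.3.* For small $s>0$, the set $C_s=\{y\in C:\|y-y_0\|\le s\}$ is a compact subset of the given neighborhood. On the compact set $\{y\in C:\|y-y_0\|=s\}$ we have $F>F(y_0)$, and hence $F_k>F_k(y_0)$ for large $k$. By convexity, the latter inequality holds on $C\setminus C_s$ too. Thus $F_k$ has minimizers, and all of them lie in $C_s$. □

Applying this to $F_k=f-\nabla f(x_k)$, where $x_k\to x\in U_f$, we see that $e_f(\cdot,C)$ is continuous on $U_f$ for every finite dimensional closed convex set $C$ which meets $U_f$.

The next lemma is the main step towards Theorem 2.1. The idea of extracting a linear projection from a Lipschitz mapping goes back to Lindenstrauss [18]. Here the Bregman projection is not assumed to be Lipschitz. We show instead that Céa's estimate forces a Lagrange multiplier to be Lipschitz.

**Lemma 2.4.** *Let $f$ be a Legendre function, let $C$ be a finite dimensional closed convex set, and put $Y=\operatorname{span}(C-C)$. If an open set $V\subseteq U_f$ meets $C$ and, for some $c\ge0$,*
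$$e_f(x,C)\le c\operatorname{dist}(x,C),\qquad\forall x\in V,\tag{2.4}$$
*then $c\ge\lambda(Y)$.*

*Proof of Lemma 2.4.* Choose $y_0\in V$ in the relative interior of $C$, and put $A=y_0+Y$ and $\xi_0=\nabla f(y_0)$. Apply Lemma 2.3 to the functions $y\mapsto f(y+z)-\langle\xi,y\rangle$ on $A$. Together with strict convexity, it provides open balls $B\subset X^*$ and $B'\subset X$, centered at $\xi_0$ and $0$, with the following property. For $\xi\in B$ and $z\in B'$, the function $f-\xi$ has a unique minimizer $\hat x(\xi,z)$ over $A+z$, and
$$\hat x(\xi,z)\in V,\qquad \hat x(\xi,z)-z\in C.$$
The optimality condition is
$$\nabla f(\hat x(\xi,z))-\xi\in Y^\perp.\tag{2.5}$$
Thus $\nabla f(\hat x(\xi,z))-\nabla f(\hat x(\xi,0))\in Y^\perp$, and (1.1) gives $\operatorname{proj}^f_C(\hat x(\xi,z))=\hat x(\xi,0)$. By (2.4),
$$\|\hat x(\xi,z)-\hat x(\xi,0)\|\le c\|z\|.\tag{2.6}$$

Define
$$\Gamma(\xi,z)=\max\{\langle\xi,x\rangle-f(x):x\in A+z\}.$$
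The function $\Gamma(\cdot,z)$ is finite and convex on $B$, and $\hat x(\xi,z)$ is a subgradient of it at $\xi$. Therefore, for $\xi,\xi'\in B$,
$$\Gamma(\xi',z)-\Gamma(\xi,z)=\int_0^1\langle\xi'-\xi,\hat x(\xi+\tau(\xi'-\xi),z)\rangle\,d\tau.$$
Subtracting the same identity for $z=0$ and using (2.6), we obtain
$$\big|[\Gamma(\xi',z)-\Gamma(\xi',0)]-[\Gamma(\xi,z)-\Gamma(\xi,0)]\big|\le c\|z\|\,\|\xi'-\xi\|.\tag{2.7}$$

We now differentiate in the other variable. Write $y=\hat x(\xi,0)$ and $R(\xi)=\xi-\nabla f(y)$. By (2.5), $R(\xi)\in Y^\perp$. Hence, for $z\in X$, small $t>0$ and $x\in A+tz$,
$$\langle\xi,x\rangle-f(x)=\Gamma(\xi,0)+t\langle R(\xi),z\rangle-D^f(x,y).$$
It follows that
$$0\le\Gamma(\xi,0)+t\langle R(\xi),z\rangle-\Gamma(\xi,tz)\le D^f(y+tz,y).$$
The right hand side is $o(t)$ because $f$ is Gâteaux differentiable at $y$. Replace $z$ by $tz$ in (2.7), divide by $t$ and let $t\downarrow0$. Since $z$ is arbitrary, we get
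$$\|R(\xi')-R(\xi)\|\le c\|\xi'-\xi\|,\qquad\forall\xi,\xi'\in B.\tag{2.8}$$

Let $\pi:X^*\to Y^*$ be the restriction operator. The point $\hat x(\xi,0)$ depends only on $\pi\xi$. Thus
$$R(\xi)=\xi-\sigma(\pi\xi)$$
for a mapping $\sigma:\pi(B)\to X^*$, and $\pi\sigma(\eta)=\eta$ by (2.5). If $J$ is a linear right inverse of $\pi$, then for small $\eta\in Y^*$
$$\sigma(\pi\xi_0+\eta)=\xi_0+J\eta-R(\xi_0+J\eta).$$
So $\sigma$ is Lipschitz near $\pi\xi_0$.

A Lipschitz mapping from an open subset of a finite dimensional space into a reflexive space is differentiable almost everywhere (see [3, Chapter 6]). Choose $\xi_1\in B$ such that $\sigma$ is differentiable at $\pi\xi_1$, and put $\Pi=\sigma'(\pi\xi_1)\pi$. Since $\pi\sigma'(\pi\xi_1)$ is the identity of $Y^*$, the operator $\Pi$ is a projection with kernel $Y^\perp$. Its adjoint $P$ is therefore a projection of $X$ onto $Y$. Finally, $R'(\xi_1)=I-\Pi$, so (2.8) gives $\|I-P\|=\|I-\Pi\|\le c$. □

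*Proof of Theorem 2.1.* The sets
$$O_n=\{x\in\Omega:e_{f_n}(x,K_n)>c_n\operatorname{dist}(x,K_n)\}$$
are open. By (M2), a nonempty open set $V\subseteq\Omega$ meets $K_n$ for all large $n$. By Lemma 2.4, it meets $O_n$ for these $n$. Thus every set $\bigcup_{n\ge N}O_n$ is open and dense in $\Omega$, and Baire's theorem gives (2.1).

To prove (2.2), take a projection $P$ onto $Y$ with $\|I-P\|=\lambda(Y)$. Let $g$ be half the square of a smooth and strictly convex equivalent norm. The function $f(x)=g(Px)+g(x-Px)$ is of the same kind, so it is Legendre. For $y\in Y$ we have
$$D^f(y,x)=D^g(y,Px)+D^g(0,x-Px).$$
Hence $\operatorname{proj}^f_Y=P$. Since $x-Px=(I-P)(x-y)$ for every $y\in Y$, this proves (2.2). □

We turn to Theorem 2.2. Uniform convexity of a function is known to restrict the geometry of the space (see [4]). A rate of convergence, however, prescribes no modulus of convexity or smoothness for $f$. What it yields is a comparison of second differences in different directions, akin to the roundness of sections studied in [17]. We write
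$$\Delta_u\psi(w)=\psi(w+u)+\psi(w-u)-2\psi(w).$$

In the next two lemmas, $f$ is a Legendre function, $\omega$ is a rate function, $G$ is a finite dimensional subspace and $V\subseteq U_f$ is a nonempty open set. Both lemmas assume that
$$e_f(x,Y)\le\omega(\operatorname{dist}(x,Y))\tag{2.9}$$
for every $x\in V$ and every subspace $Y\supseteq G$ which meets $U_f$ and has $\dim(Y/G)\le2$.

**Lemma 2.5.** *Under assumption (2.9), there are a closed subspace $Z$ of finite codimension, numbers $\rho>0$ and $M\ge1$, and a Lipschitz convex function $\psi$ on $\{w\in Z:\|w\|\le2\rho\}$ with the following properties. We have $\psi(0)=0$ and $\psi(w)>0$ for $w\ne0$, and*
$$\Delta_v\psi(w)\le4\,\Delta_u\psi(w)\tag{2.10}$$
*whenever $u,v,w\in Z$, $\|w\|\le\rho$ and $M\omega(4\|v\|)\le\|u\|\le\rho$.*

*Proof of Lemma 2.5.* Fix $x_0\in V\setminus G$. Replacing $f$ by $D^f(\cdot,x_0)$ does not change the Bregman distance. So we may assume that $f\ge0$ and that $f$ vanishes only at $x_0$. Choose a closed subspace $Z$ with $X=\mathbb Rx_0\oplus G\oplus Z$. Let $a(x)$ be the coefficient of $x_0$ in the corresponding decomposition of $x$, and let $Qx$ be the component in $Z$. For $w\in Z$ put
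$$H_w=\{s(x_0+w)+g:s>0,\ g\in G\}$$
and
$$\psi(w)=\inf_{x\in H_w}\frac{f(x)}{a(x)}=\inf_{\tau>0,\ g\in G}\tau f\Big(\frac{x_0+w+g}{\tau}\Big).\tag{2.11}$$
The expression under the last infimum is jointly convex in $(w,\tau,g)$, so $\psi$ is convex. Since $0\le\psi(w)\le f(x_0+w)$, it is Lipschitz near $0$.

For $w=0$, that expression vanishes only at $(\tau,g)=(1,0)$. By Lemma 2.3, for small $w$ the first infimum in (2.11) is attained at some $x_w\in H_w$, and $x_w\to x_0$ as $w\to0$. If $w\ne0$, then $x_w\ne x_0$ and so $\psi(w)>0$. Choose $\rho\in(0,1]$ so that, for $\|w\|\le2\rho$, all these properties hold and
$$x_w\in V,\qquad \tfrac34\le a(x_w)\le2.$$
Put $M=8(\|a\|+\|Q\|)$, so that $M\ge8$.

Fix $w$ with $\|w\|\le\rho$, and let $\xi=\nabla f(x_w)$. The function $f-\psi(w)a$ attains its minimum over $H_w$ at $x_w$, and $H_w$ is open in its linear span. Hence $\xi=\psi(w)a$ on that span. In particular,
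$$\xi|_G=0,\qquad\langle\xi,x_0+w\rangle=\psi(w),\qquad\langle\xi,x_w\rangle=f(x_w).$$
Thus $D^f(y,x_w)=f(y)-\langle\xi,y\rangle$. For $h\in Z$ with $\|h\|\le\rho$ we deduce
$$\delta(h):=\psi(w+h)-\psi(w)-\langle\xi,h\rangle=\min_{y\in H_{w+h}}\frac{D^f(y,x_w)}{a(y)},\tag{2.12}$$
the minimum being attained at $x_{w+h}$.

Let $u$ and $v$ be as in the statement. We may assume that $v\ne0$, and then $u\ne0$. We claim that
$$\delta(v+u/2)\le4\,\delta(u).\tag{2.13}$$
Note that $\|2v\|\le\frac12\omega(4\|v\|)\le\|u\|/16$. Consider
$$Y=G+\operatorname{span}\{x_0+w+2v,\ x_0+w+u\},\qquad h(\theta)=2v+\theta(u-2v).$$
Each point $y\in Y$ with $a(y)>0$ belongs to $H_{w+h(\theta)}$ for exactly one real number $\theta=\theta(y)$, which depends continuously on $y$.

The subspace $Y$ contains $x_{w+u}\in U_f$, and it also contains $x_w+2a(x_w)v$. Therefore $\operatorname{dist}(x_w,Y)\le4\|v\|$. By (2.9), the point $\bar y=\operatorname{proj}^f_Y(x_w)$ satisfies
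$$\|\bar y-x_w\|\le\omega(4\|v\|)\le\|u\|/M.$$
Consequently $a(\bar y)\ge\frac34-\frac18>\frac12$. With $\bar\theta=\theta(\bar y)$ we have
$$a(\bar y)\,h(\bar\theta)=Q(\bar y-x_w)-a(\bar y-x_w)\,w,$$
and so $\|h(\bar\theta)\|\le\|u\|/4$. It follows that
$$\tfrac{15}{16}|\bar\theta|\,\|u\|\le\|h(\bar\theta)-2v\|\le\tfrac5{16}\|u\|,$$
that is, $|\bar\theta|\le\frac13$.

Since $\theta(x_{w+u})=1$, the segment joining $\bar y$ to $x_{w+u}$ contains a point $y'$ with $\theta(y')=\frac12$. This point lies in $H_{w+v+u/2}$, and $a(y')\ge\frac12$. As $\bar y$ minimizes the convex function $D^f(\cdot,x_w)$ over $Y$, formula (2.12) gives
$$\tfrac12\delta(v+u/2)\le D^f(y',x_w)\le D^f(x_{w+u},x_w)\le2\,\delta(u).$$
This proves (2.13).

The claim applies to all four pairs $(\pm u,\pm v)$. By the convexity of $\delta$,
$$\delta(\pm v)\le\tfrac12\big[\delta(\pm v+u/2)+\delta(\pm v-u/2)\big]\le2\,[\delta(u)+\delta(-u)].$$
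Adding these two inequalities gives (2.10), because $\Delta_h\psi(w)=\delta(h)+\delta(-h)$. □

Summing the second differences of a convex function along a dyadic martingale is a device familiar from Pisier's work [22]. We use two independent martingales, so that both sides of (2.10) telescope.

**Lemma 2.6.** *Under assumption (2.9), the space $X$ is superreflexive. If, in addition, $\ell_p$ and $\ell_q$ are finitely representable in $X$, where $1\le p\le2\le q<\infty$, then $\liminf_{t\downarrow0}\omega(t)/t^{p/q}>0$.*

*Proof of Lemma 2.6.* Take $Z,\rho,M,\psi$ from Lemma 2.5, and let $L>0$ be a Lipschitz constant of $\psi$. Fix $v_0\in Z\setminus\{0\}$ with $M\omega(4\|v_0\|)\le\rho/4$, and put
$$\gamma=\tfrac18\Delta_{v_0}\psi(0)>0,\qquad\kappa=\min\{\rho/2,\ \gamma/(6L)\}.$$
By (2.10),
$$\psi(u)+\psi(-u)\ge2\gamma\quad\text{whenever }u\in Z,\ \rho/4\le\|u\|\le\rho.\tag{2.14}$$

Let $\varepsilon_i,\varepsilon_j'$ be independent symmetric random signs. By an *$(n,s)$-walk* we mean a sequence
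$$S_0=0,\qquad S_i=S_{i-1}+\varepsilon_iu_i\quad(1\le i\le n),$$
where $u_i\in Z$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$, and where $\|u_i\|\ge s$ and $\|S_i\|\le\kappa$ for all choices of signs. Suppose that $\ell_p$ is finitely representable in $X$. We claim that, for every $m\ge1$, the existence of an $(m+1,s)$-walk implies
$$s<M\omega(2\rho m^{-1/p}).\tag{2.15}$$

The space $\ell_p$ is finitely representable in $Z$ too. Indeed, split the basis of a copy of $\ell_p^N$ into groups of $\operatorname{codim}Z+1$ vectors, and choose in the span of each group a nonzero vector of $Z$. So there are $v_1,\dots,v_m\in Z$ such that, for all real $\alpha_j$,
$$\frac\rho4\Big(\frac1m\sum_j|\alpha_j|^p\Big)^{1/p}\le\Big\|\sum_j\alpha_jv_j\Big\|\le\frac\rho2\Big(\frac1m\sum_j|\alpha_j|^p\Big)^{1/p}.$$
Put $T_0=0$ and $T_j=\varepsilon_1'v_1+\dots+\varepsilon_j'v_j$. Then $\|T_j\|\le\rho/2$ and $\|T_m\|\ge\rho/4$. By symmetry and (2.14), $\mathbb E\,\psi(T_m)\ge\gamma$.

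Suppose that (2.15) fails. Since $4\|v_j\|\le2\rho m^{-1/p}$ and $\|u_i\|\le2\kappa\le\rho$, inequality (2.10) gives
$$\Delta_{v_j}\psi(S_{i-1}+T_{j-1})\le4\,\Delta_{u_i}\psi(S_{i-1}+T_{j-1})$$
for $1\le i\le m+1$ and $1\le j\le m$. Taking expectations and writing $b_{i,j}=\mathbb E\,\psi(S_i+T_j)$, we obtain
$$b_{i-1,j}-b_{i-1,j-1}\le4\,(b_{i,j-1}-b_{i-1,j-1}).$$
Summation over $i$ and $j$ yields
$$\sum_{i=1}^{m+1}(b_{i-1,m}-b_{i-1,0})\le4\sum_{j=1}^m(b_{m+1,j-1}-b_{0,j-1}).$$
The left hand side is at least $(m+1)(\gamma-2L\kappa)\ge\frac23(m+1)\gamma$. The right hand side is at most $4mL\kappa\le\frac23m\gamma$. This contradiction proves (2.15).

If $X$ is not superreflexive, then neither is $Z$. By James's theorem [14], there is $\vartheta>0$ such that the unit ball of $Z$ contains dyadic trees of every finite height with the following property: each nonterminal node is the midpoint of its two successors and is at distance at least $\vartheta$ from them. Subtracting the root and multiplying by $\kappa/2$, we get an $(n,\kappa\vartheta/2)$-walk for every $n$. This contradicts (2.15) with $p=2$ and $m$ large.

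Finally, if $\ell_q$ is finitely representable in $X$, and hence in $Z$, then multiples of the basis vectors of a copy of $\ell_q^n$ give an $(n,\frac\kappa2n^{-1/q})$-walk. By (2.15),
$$\omega(2\rho m^{-1/p})>\frac{\kappa}{2M}(m+1)^{-1/q},\qquad\forall m\ge1.$$
Taking $m=\lceil(2\rho/t)^p\rceil$ and using the monotonicity of $\omega$ proves the last assertion. □

*Proof of Theorem 2.2.* Let $\{z_n\}$ be dense in $X$. Let $\{V_n\}$ list a countable base of nonempty open subsets of $U_f$, each member occurring infinitely often. Start with $Y_0=\{0\}$.

Given $Y_{n-1}$, put $G=Y_{n-1}+\mathbb Rz_n$. By Lemma 2.6, assumption (2.9) cannot hold for $G$, $V_n$ and the rate function $n\omega$. So there is a finite dimensional subspace $Y_n\supseteq G$, meeting $U_f$, such that the open set
$$O_n=\{x\in U_f:e_f(x,Y_n)>n\,\omega(\operatorname{dist}(x,Y_n))\}$$
meets $V_n$. Then $\{Y_n\}$ is a Galerkin scheme, and each set $\bigcup_{n\ge N}O_n$ is dense in $U_f$. Baire's theorem gives (2.3). □

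## 3. Corollaries of Theorems 2.1 and 2.2

In this section $X$ is separable. A *finite dimensional decomposition* of $X$ is a sequence of finite dimensional subspaces $E_k$ such that each $x\in X$ has a unique expansion $x=\sum_kx_k$ with $x_k\in E_k$. We use two known facts.

- A separable reflexive space has such a decomposition if its identity is the pointwise limit of a sequence of finite rank projections (see [15] and [8, Section 6]).
- A closed subspace of $\ell_r$, $1<r<\infty$, with such a decomposition is isomorphic to an $\ell_r$-sum of finite dimensional spaces [16].

**Corollary 3.1.** *The following conditions are equivalent:*

(i) *$X$ has a finite dimensional decomposition;*

(ii) *there are a Galerkin scheme $\{Y_n\}$ and Legendre functions $f_n:X\to\mathbb R$ such that $e_{f_n}(x,Y_n)=O(\operatorname{dist}(x,Y_n))$ for every $x\in X$;*

(iii) *there are $K_n$, $f_n$ and $\Omega$ as in Theorem 2.1 such that $e_{f_n}(x,K_n)=O(\operatorname{dist}(x,K_n))$ for every $x$ in a nonmeager subset of $\Omega$.*

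*If $X$ is a closed subspace of $\ell_r$, $1<r<\infty$, then the functions in (ii) can be chosen independent of $n$.*

*Proof.* If (i) holds and $Y_n=E_1+\dots+E_n$, then $\{\lambda(Y_n)\}$ is bounded, and (2.2) gives (ii). Clearly (ii) implies (iii).

Assume (iii), and let $Y_n=\operatorname{span}(K_n-K_n)$. Theorem 2.1 with $c_n=\lambda(Y_n)/2$ shows that $\lambda(Y_n)$ does not tend to infinity. By (M2), $\operatorname{dist}(x,Y_n)\to0$ for $x\in\Omega-\Omega$, and hence for all $x\in X$. Choose projections $P_n$ onto $Y_n$ with $\|I-P_n\|=\lambda(Y_n)$. Along a subsequence on which these norms are bounded, $P_nx\to x$ for every $x$. This implies (i).

For the last assertion, identify $X$ with an $\ell_r$-sum of finite dimensional spaces $E_k$. We may take their norms $|\cdot|_k$ to be smooth and strictly convex. For $f(x)=\frac1r\sum_k|x_k|_k^r$, the Bregman projection onto $E_1+\dots+E_n$ is the coordinate projection. □

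For every $r\in(1,\infty)\setminus\{2\}$, the space $\ell_r$ has closed subspaces without the approximation property (see [20, Vol. I, Section 2.d and Vol. II, Section 1.g]). These spaces are uniformly convex and uniformly smooth, so [6, Corollary 3.2] gives strong Mosco stability in them. Yet, by Corollary 3.1, *Céa's estimate fails there at generic points for every Legendre function and every Galerkin scheme.*

In any space which is not isomorphic to a Hilbert space, at least one scheme behaves in this way.

**Corollary 3.2.** *The space $X$ is not isomorphic to a Hilbert space if and only if it has a Galerkin scheme along which, for every Legendre function $f$, estimate (1.2) fails at generic $x\in U_f$.*

*Proof.* An equivalent Hilbert norm provides a function $f$ satisfying (1.2) along every scheme. Conversely, assume that $X$ has no such norm. By Theorem 2.1, it suffices to find a scheme with $\lambda(Y_n)\to\infty$.

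Such a scheme can be built inductively unless there are a finite dimensional subspace $G$ and a number $c$ with $\lambda(Y)\le c$ for all finite dimensional $Y\supseteq G$. Suppose that $G$ and $c$ exist, and let $W$ be a closed subspace. Write $W+G$ as the closure of an increasing union of finite dimensional subspaces containing $G$. There are projections onto them of norm at most $c+1$. Any cluster point of these in the weak operator topology is a projection onto $W+G$. As $W$ has finite codimension in $W+G$, it is complemented in $X$. But a Banach space all of whose closed subspaces are complemented is isomorphic to a Hilbert space [19], a contradiction. □

We say that $f$ *has the rate* $\omega$ if
$$e_f(x,Y_n)=O\big(\omega(\operatorname{dist}(x,Y_n))\big)$$
for every Galerkin scheme and every $x\in U_f$. The constant may depend on both the scheme and the point.

**Corollary 3.3.** (a) *Some Legendre function on $X$ has a rate if and only if $X$ is superreflexive.*

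(b) *Let $X$ be $\ell_r$ or $L^r[0,1]$, where $1<r<\infty$. A rate function $\omega$ is the rate of some Legendre function on $X$ if and only if*
$$\liminf_{t\downarrow0}\ \omega(t)\big/t^{\min\{r/2,\,2/r\}}>0.$$

*Proof.* In both parts, necessity follows from Theorem 2.2. In (b) we use $p=\min\{r,2\}$ and $q=\max\{r,2\}$.

Sufficiency is classical. Let $f=\frac12|\cdot|^2$ for a uniformly convex and smooth equivalent norm, which exists in every superreflexive space (see [11]). Bregman projections onto subspaces are then homogeneous and, by (1.1), do not increase $|\cdot|$. On bounded sets, $D^f(y,x)\to0$ if and only if $\|y-x\|\to0$, uniformly. Hence the bounded function
$$t\mapsto\sup\{e_f(x,Y):|x|\le1,\ \operatorname{dist}(x,Y)\le t\}$$
tends to zero with $t$. Any rate function which dominates it is a rate of $f$. In (b), the usual norm satisfies (1.3) with the above $p$ and $q$. □

The last corollary shows that Theorem 2.1 can give the exact order of growth even when $\lambda(Y_n)\to\infty$ and a single Legendre function is used. The subspaces come from a construction of Sobczyk [24].

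**Corollary 3.4.** *Let $1<r<2$ and $\Lambda_n=2^{n(1/r-1/2)}$. The space $\ell_r$ has a Galerkin scheme with $2^{n-1}\le\dim Y_n\le2^{n+1}$ such that:*

(a) *for every Legendre function $f$ and generic $x\in U_f$, we have $e_f(x,Y_n)>\frac13\Lambda_n\operatorname{dist}(x,Y_n)$ for infinitely many $n$;*

(b) *for some Legendre function $f:\ell_r\to\mathbb R$ and some constant $c$, we have $e_f(x,Y_n)\le c\Lambda_n\operatorname{dist}(x,Y_n)$ for all $x$ and $n$.*

*Proof.* Write $\ell_r$ as the $\ell_r$-sum of the spaces $E_n=\ell_r^{2^n}$, $n\ge1$, and let $r'=r/(r-1)$. Let $W_n$ be the $n$-th tensor power of the matrix $2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. It is symmetric and orthogonal with trace zero, so $F_n=\ker(I-W_n)$ has dimension $2^{n-1}$. Put $Y_n=E_1+\dots+E_{n-1}+F_n$.

A projection $P$ onto $Y_n$ induces, by compression, a projection $P_0$ of $E_n$ onto $F_n$ with $\|I-P_0\|\le\|I-P\|$. We have $W_nP_0=P_0$, and each row of $W_n$ has $\ell_{r'}$-norm $\Lambda_n^{-1}$. Therefore
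$$2^{n-1}=|\operatorname{tr}(W_n(I-P_0))|\le2^n\Lambda_n^{-1}\|I-P_0\|.$$
Thus $\lambda(Y_n)\ge\Lambda_n/2$, and Theorem 2.1 gives (a).

For (b), let $|\cdot|_n$ be the norm on $E_n$ whose dual norm is
$$\big(\|\xi\|_{r'}^2+\Lambda_n^{-2}\|\xi\|_2^2\big)^{1/2}.$$
It is smooth and strictly convex. Since $\|\xi\|_{r'}\le\|\xi\|_2\le\Lambda_n\|\xi\|_{r'}$, it is $\sqrt2$-equivalent to $\|\cdot\|_r$. Put $g=\frac12|\cdot|_n^2$. The Bregman distance of $\frac12\|\cdot\|_{r'}^2$ is at most $\frac{r'-1}2\|\eta-\xi\|_{r'}^2$. So the Bregman distance of the conjugate $g^*$ lies between $\frac12\Lambda_n^{-2}\|\eta-\xi\|_{r'}^2$ and $\frac{r'}2\|\eta-\xi\|_{r'}^2$. Taking conjugates, we get
$$\frac1{2r'}\|y-x\|_r^2\le D^g(y,x)\le\frac{\Lambda_n^2}2\|y-x\|_r^2.$$
Hence, for $x\in E_n\setminus\{0\}$, the point $y=\operatorname{proj}^g_{F_n}(x)$ satisfies
$$\|x-y\|_r\le\sqrt{r'}\,\Lambda_n\operatorname{dist}(x,F_n).$$

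By (1.1), $|y|_n\le|x|_n$, and the Bregman projection of $x$ onto $F_n$ with respect to $\frac1r|\cdot|_n^r$ is $\mu y$, where
$$\mu=(|y|_n/|x|_n)^\beta,\qquad\beta=(2-r)/(r-1).$$
Since $1-s^\beta\le\max\{1,\beta\}(1-s)$ on $[0,1]$, we have $|y-\mu y|_n\le\max\{1,\beta\}|x-y|_n$.

Now take $f(x)=\frac1r\sum_k|x_k|_k^r$. Its Bregman projection onto $Y_n$ keeps the first $n-1$ blocks, acts on the $n$-th block as just described, and annihilates the others. This proves (b). □

Two questions remain open here. We do not know whether a single function suffices in Corollary 3.1(ii) for every reflexive space with a finite dimensional decomposition. Nor do we know whether the scheme in Theorem 2.2 can be chosen independently of $f$, as the schemes in Corollaries 3.2 and 3.4 are.
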